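# The Second- and Higher-Order Oracle Complexity of Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization with a nonconvex upper level and a strongly convex lower level is a standard model for hyperparameter tuning and meta-learning. Second-order methods are known to find an $\epsilon$-stationary point at the rate $\epsilon^{-3/2}$, but the optimal dependence on the condition number $\kappa$ has remained open. The standard analysis gives $\kappa^{5/2}$, while quadratic lower levels force only $\kappa^{3/2}$. We close this gap at every derivative order $p\ge2$. We show that **(a)** $O(\kappa^2\epsilon^{-3/2})$ evaluations of gradients and Hessians suffice, with one lower-level Newton step per iteration; **(b)** under smoothness of order $p$, $O(\kappa^{1+2/p}\epsilon^{-(p+1)/p})$ oracle calls suffice; **(c)** both bounds are optimal, even among randomized algorithms that see derivatives of all orders. The lower bound uses a hard function built on a binary tree, which can be realized as the best response of a strongly convex follower.

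## 1 Introduction

**Table 1.** Oracle calls needed to find an $\epsilon$-stationary point, with the initial gap and the smoothness constants fixed.

| Result | Derivative orders | Oracle calls |
|---|---|---|
| Cubic Newton, standard analysis | $2$ for $F$ | $O(\kappa^{5/2}\epsilon^{-3/2})$ |
| Rescaled single-level lower bound | all | $\Omega(\kappa^{3/2}\epsilon^{-3/2})$ |
| **Theorem 1** | $2$ for $f$ and $g$ | $O(\kappa^{2}\epsilon^{-3/2})$ |
| **Theorem 2**, $p\ge2$ | $p$ for $f$, $p+1$ for $g$ | $O(\kappa^{1+2/p}\epsilon^{-(p+1)/p})$ |
| **Theorem 3**, $p\ge2$ | all | $\Omega(\kappa^{1+2/p}\epsilon^{-(p+1)/p})$ |

Many learning problems contain a second learning problem. A leader chooses hyperparameters, data weights or a shared representation, and a follower then fits a model. This leads to the bilevel problem

$$
\min_{x\in\mathbb R^n}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y). \tag{1}
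$$

In the usual setting, $f$ is nonconvex and $g$ is strongly convex in $y$ (Ghadimi and Wang, 2018). The strong convexity often comes from a small regularizer, so the condition number $\kappa$ is large and its exponent matters.

Recent second-order methods for (1) attain the accuracy exponent $\epsilon^{-3/2}$ (Yang et al., 2026; Bi et al., 2026). The standard estimate of the Lipschitz constant of $\nabla^2F$ is $O(\kappa^5)$ (Yang et al., 2023; Huang et al., 2025). With cubic regularization (Nesterov and Polyak, 2006), it gives $O(\kappa^{5/2}\epsilon^{-3/2})$ iterations. We know of no better bound.

For zero-sum problems, the optimal rate was recently found to be $\kappa^{3/4}\epsilon^{-3/2}$ (Zhou et al., 2026). For general bilevel problems, Chen et al. (2026) prove first-order lower bounds with quadratic followers and leave optimality beyond that class open. Quadratic followers cannot close the second-order gap either. Their best response is affine, so cubic Newton needs only $O(\kappa^{3/2}\epsilon^{-3/2})$ iterations.

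**Contributions.** We prove that the second-order complexity of (1) is $\Theta(\kappa^2\epsilon^{-3/2})$, and that the complexity at order $p$ is $\Theta(\kappa^{1+2/p}\epsilon^{-(p+1)/p})$. In particular, general followers are strictly harder than quadratic ones at every order $p\ge2$. Sections 3 and 4 give the two algorithms, and Section 5 gives the lower bound. Proofs are in Appendices A and B.

**Notations.** We write $z=(x,y)$ and identify a follower direction $u\in\mathbb R^m$ with $(0,u)$. Vectors carry the Euclidean norm and multilinear forms carry the operator norm. For $A\succ0$, let $\|u\|_A=(u^\top Au)^{1/2}$. The letters $c,C$ denote positive constants that depend at most on $p$.

## 2 Preliminaries

We use the smoothness class of Chen et al. (2026), with a common bound on all Lipschitz constants.

**Assumption 1 (smoothness of order $p$).** Let $p\ge2$.

1. $\nabla^qf$ is $1$-Lipschitz for $0\le q\le p$.
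2. $\nabla^qg$ is $1$-Lipschitz for $1\le q\le p+1$.
3. $A(z):=\nabla_{yy}g(z)\succeq\kappa^{-1}I$ for all $z$.
4. $F(0)-\inf F\le\Delta$ and $y^*(0)=0$.

If the Lipschitz constants are at most $L$ and the strong convexity modulus is $\mu$, divide $f$ and $g$ by $L$. The results then apply with $\kappa=L/\mu$, and with $\Delta/L$ and $\epsilon/L$ in place of $\Delta$ and $\epsilon$.

The condition $y^*(0)=0$ only removes a start-up cost. Our algorithms need $y^*(0)$ to an accuracy polynomial in $\epsilon/\kappa$. Accelerated gradient descent provides this in $O(\sqrt\kappa\log(\kappa(2+\|y^*(0)\|)/\epsilon))$ calls.

**Definition 1 (oracles and stationarity).** An oracle of order $(i,j)$ returns the derivatives of $f$ of orders $0,\dots,i$ and those of $g$ of orders $0,\dots,j$ at a query point $z$. A point $x$ is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$.

The formula for $\nabla^pF$ involves orders $(p,p+1)$, so this is the natural oracle at order $p$. All oracles and arithmetic are exact.

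For any $z$, define

$$
\lambda=A^{-1}\nabla_yf,\qquad P=\begin{bmatrix}I\\-A^{-1}\nabla_{yx}g\end{bmatrix},
$$

$$
G(z)=P^\top\nabla f,\qquad H(z)=P^\top\big(\nabla^2f-\nabla^3g[\lambda]\big)P. \tag{2}
$$

Differentiating $\nabla_yg(x,y^*(x))=0$ shows that $y^*$ is $\kappa$-Lipschitz. It also gives

$$
\nabla F(x)=G(x,y^*(x)),\qquad \nabla^2F(x)=H(x,y^*(x)).
$$

**Example 1 (a sharply bending best response).** Let $\kappa\ge4$ and

$$
f=\sin y,\qquad g=\frac{y^2}{2\kappa}+\frac{y^2/2+\cos y-xy}{4}.
$$

Assumption 1 holds for every $p$, with $\Delta=1$. As $\kappa\to\infty$, the function $X\mapsto\sqrt\kappa\,F(\kappa^{-3/2}X)$ converges locally, with all derivatives, to the solution $Y(X)$ of $Y+Y^3/24=X/4$. This solution is not a polynomial. Hence the Lipschitz constant of $\nabla^pF$ is $\Omega(\kappa^{1+3p/2})$.

## 3 Trust-Region-Newton (TRN) and related algorithms

Our first algorithm uses only gradients and Hessians. Set $\delta=\sqrt\epsilon/(50\kappa^2)$ and $z_0=0$. At $z_t$, compute $\lambda_t$, $P_t$ and $G_t=G(z_t)$. Replace the third derivative in (2) by a difference of Hessians:

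$$
H_t=P_t^\top\left(\nabla^2f(z_t)-\frac{\nabla^2g(x_t,y_t+\delta\lambda_t)-\nabla^2g(z_t)}{\delta}\right)P_t .
$$

The leader takes a trust-region step. The follower answers with one Newton step at the leader's new position:

$$
\begin{aligned}
h_t&\in\arg\min_{\|h\|\le\delta}\ G_t^\top h+\tfrac12h^\top H_th,\qquad x_{t+1}=x_t+h_t,\\
y_{t+1}&=y_t-A(x_{t+1},y_t)^{-1}\nabla_yg(x_{t+1},y_t).
\end{aligned} \tag{3}
$$

A solution of the trust-region problem has a multiplier $\nu_t\ge0$ such that (Moré and Sorensen, 1983)

$$
(H_t+\nu_tI)h_t=-G_t,\qquad H_t+\nu_tI\succeq0,\qquad \nu_t(\delta-\|h_t\|)=0. \tag{4}
$$

TRN stops and returns $x_{t+1}$ as soon as $\nu_t<1000\kappa^4\delta$.

**Theorem 1 (Trust-Region-Newton).** *Suppose Assumption 1 holds with $p=2$, and let $0<\epsilon\le1$. TRN stops within*

$$
1+625\,\Delta\,\kappa^2\epsilon^{-3/2}
$$

*iterations, each with three calls to the oracle of order $(2,2)$. Its output satisfies*

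$$
\|\nabla F(x)\|\le\epsilon,\qquad \nabla^2F(x)\succeq-24\kappa^2\sqrt\epsilon\,I .
$$

**Proof techniques.** Where a convex function is nearly flat, a Lipschitz third derivative must be small, since otherwise the curvature would turn negative nearby (Nesterov, 2021). Applied to $g$, this bounds the relative change of $A$ by $2\sqrt\kappa$ per unit distance. We then measure follower directions in the norm of $A$. This shows that $\nabla^2F$ is $O(\kappa^4)$-Lipschitz, which is sharp by Example 1. In the same norm, one Newton step leaves an error of $O(\kappa^4\delta^2)$ in $G_t$. That is the size of the Taylor error the leader already incurs.

### 3.1 Comparing with other Newton-type methods

The alternation in (3), with a single follower Newton step after the leader moves, appears in the Newton-type minimax methods of Zhang et al. (2020). Their convergence results are local. Bi et al. (2026) combine gradient and Newton steps on the lower level of a bilevel problem. Theorem 1 shows that one Newton step suffices for a global guarantee with the optimal power of $\kappa$ and no logarithmic factor.

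## 4 Bilevel Taylor method (BT)

For $p\ge3$, a sharper smoothness estimate for $F$ is no longer enough. If $\nabla^pF$ is $M$-Lipschitz, the general bound for tensor methods is $O(\Delta M^{1/p}\epsilon^{-(p+1)/p})$ (Birgin et al., 2017). By Example 1, this gives $\kappa^{3/2+1/p}$ at best. We therefore expand $f$ and $g$ separately and keep the follower's equation in the model.

For $k\ge0$, set

$$
\delta_k=\frac{2^{-k}}{3\kappa}\Big(\frac{\epsilon}{576\kappa^2}\Big)^{1/p},\qquad \eta_k=(3\kappa\delta_k)^{p+1},\qquad \theta_k=\frac12-\frac{2^{-k}}4 .
$$

BT starts from $z_0=0$ in stage $k=0$. An iteration makes one oracle call at $z_t$. It forms the Taylor polynomials $\hat f$ of degree $p$ and $\hat g$ of degree $p+1$, and the set

$$
S_t=\{(x,y):\ \|x-x_t\|\le\delta_k,\ \ \|y-y_t\|\le2\kappa\delta_k,\ \ \|\nabla_y\hat g(x,y)\|\le\eta_k\}.
$$

Let $z^+$ minimize $\hat f$ over $S_t$. Let $z^\circ$ minimize it over the points of $S_t$ with $x=x_t$. The predicted decrease is $\rho_t=\hat f(z^\circ)-\hat f(z^+)$.

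- If $\rho_t\ge\theta_k\epsilon\delta_k$, *accept* and set $z_{t+1}=z^+$.
- Otherwise *reject*. If $\delta_k\le\epsilon/(20\kappa^{5/2})$, return $x_t$. If not, set $z_{t+1}=z^\circ$ and enter stage $k+1$.

**Theorem 2 (Bilevel Taylor).** *Suppose Assumption 1 holds, and let $0<\epsilon\le1$. BT returns an $\epsilon$-stationary point after at most*

$$
330\,\Delta\,\kappa^{1+2/p}\epsilon^{-(p+1)/p}+O(\log(2\kappa/\epsilon))
$$

*calls to the oracle of order $(p,p+1)$.*

Theorem 2 counts oracle calls only, and its polynomial subproblems may be expensive. They can be avoided for all $\epsilon\le1$ when $p\le4$, and at high accuracy for larger $p$.

**Proposition 1 (polynomial-time variant).** *Suppose Assumption 1 holds and $\epsilon\le\min\{1,\kappa^{2-p/2}\}$. An $\epsilon$-stationary point can be found with $1+C\Delta\kappa^{1+2/p}\epsilon^{-(p+1)/p}$ calls to the same oracle. For fixed $p$, the number of arithmetic operations is polynomial in $n,m,\kappa,\Delta$ and $1/\epsilon$.*

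## 5 A matching lower bound

We count an algorithm's output as its last query.

**Theorem 3 (lower bound).** *For each $p\ge2$ there is $c>0$ with the following property. Let $\kappa\ge6$, $\Delta>0$ and $0<\epsilon\le c\min\{1,\Delta^{-2}\}$. Consider any randomized algorithm that receives all derivatives of $f$ and $g$ at its queries. There is an infinitely differentiable instance satisfying Assumption 1 on which, with probability at least $1/2$, each of the first*

$$
\big\lfloor c\,\Delta\,\kappa^{1+2/p}\epsilon^{-(p+1)/p}\big\rfloor
$$

*queries $(x,y)$ satisfies $\|\nabla F(x)\|>\epsilon$.*

The admissible range of $\epsilon$ does not depend on $\kappa$. Thus Theorems 1 and 2 are tight both as $\epsilon\to0$ and as $\kappa\to\infty$.

**Proof techniques.** The follower has two parts, $y=(u,w)$. The first amplifies the leader's variable, with $u^*=\kappa x/4$. The second evaluates a hard function, with $w^*=W(u^*)$. Since $w$ has curvature of order $1/\kappa$, the derivative $\nabla^{p+1}W$ can be as large as $\kappa$. This gives the factor $\kappa^{1/p}$ that quadratic followers miss.

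Putting $(w-W(u))^2/\kappa$ into $g$ does not work directly, because it violates smoothness and convexity far from the graph of $W$. We split $W$ into layers of increasing length scale, and switch each layer off at the corresponding distance from the graph. This requires the fine layers to have small amplitude, and each layer must separately hide the undiscovered coordinates. We obtain both properties from a binary tree. When a subtree is completed, its contribution is replaced by a single term at a coarser scale.

## 6 Conclusions

We determined the optimal dependence on the condition number and the accuracy for second- and higher-order methods in nonconvex–strongly-convex bilevel optimization:

- at second order the complexity is $\Theta(\kappa^2\epsilon^{-3/2})$, and Hessians with one follower Newton step per iteration attain it;
- at order $p$ it is $\Theta(\kappa^{1+2/p}\epsilon^{-(p+1)/p})$.

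For $p\ge3$ our algorithms use $\nabla^{p+1}g$. We do not know whether order $(p,p)$ suffices, as it does for $p=2$. We also leave open whether Proposition 1 extends to all accuracies when $p\ge5$.

## A Proofs of the upper bounds

### A.1 Boundedness and Lipschitzness

Write $T=\nabla^3g$. We often use $\|u\|\le\sqrt\kappa\|u\|_A$.

**Lemma 1 (relative change of the follower's Hessian).** *For any direction $e\in\mathbb R^{n+m}$ and follower directions $u,u'$,*

$$
|T[e,u,u']|\le2\sqrt\kappa\,\|e\|\,\|u\|_A\|u'\|_A. \tag{5}
$$

*Moreover, $A(z')\preceq\exp(2\sqrt\kappa\|z'-z\|)\,A(z)$ for all $z,z'$.*

*Proof.* Let $\|e\|=1$, and let $\dot A$ be the derivative of $A$ along $e$. Since $T$ is $1$-Lipschitz,

$$
0\preceq A(z\pm\tau e)\preceq A\pm\tau\dot A+\tfrac{\tau^2}2I.
$$

Take $\tau=\kappa^{-1/2}$ and use $I\preceq\kappa A$. This gives $\pm\dot A\preceq2\sqrt\kappa A$, which implies (5). Integrating the derivative of $\log(u^\top Au)$ along a segment gives the second claim. ∎

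**Lemma 2 (Lipschitzness of $G$ and $H$).** *The maps $G$ and $H$ are Lipschitz in $z$ with constants $5\kappa^{3/2}$ and $62\kappa^3$. Consequently, $\nabla F$ is $10\kappa^{5/2}$-Lipschitz and $\nabla^2F$ is $124\kappa^4$-Lipschitz.*

*Proof.* Fix a unit vector $h\in\mathbb R^n$ and put $v=Ph=(h,v_y)$. By Assumption 1,

$$
\|v\|\le2\kappa,\qquad\|v_y\|_A\le\sqrt\kappa,\qquad\|\lambda\|\le\kappa,\qquad\|\lambda\|_A\le\sqrt\kappa .
$$

Split $v$ into its two blocks and apply (5) to the second. For any follower direction $u$,

$$
|T[e,v,u]|\le\|e\|\|u\|+2\kappa\|e\|\|u\|_A\le3\kappa\|e\|\|u\|_A. \tag{6}
$$

Now move $z$ along a line with unit direction $e$, and denote derivatives by dots. The vector $\dot v$ is a follower direction. Differentiating $(\nabla^2g\,v)_y=0$ and $A\lambda=\nabla_yf$ gives

$$
A\dot v=-T[e,v,\cdot]_y,\qquad A\dot\lambda=(\nabla^2f\,e)_y-\dot A\lambda .
$$

By (6), $\|\dot v\|_A\le3\kappa$, and so $\|\dot v\|\le3\kappa^{3/2}$. By (5), $\|\dot\lambda\|_A\le\sqrt\kappa+2\kappa\le3\kappa$.

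The derivative of $G^\top h=\nabla f^\top v$ is therefore at most $2\kappa+3\kappa^{3/2}$ in absolute value.

Next, $h^\top Hh=\nabla^2f[v,v]-T[\lambda,v,v]$. Its factors are locally Lipschitz along the line, so the product rule applies almost everywhere. The resulting terms are bounded as follows.

| Term | Bound | Reason |
|---|---|---|
| change of $\nabla^2f$ | $4\kappa^2$ | Assumption 1 |
| $2\nabla^2f[v,\dot v]$ | $12\kappa^{5/2}$ | Assumption 1 |
| change of $T$ | $4\kappa^3$ | Assumption 1 |
| $T[v,v,\dot\lambda]$ | $18\kappa^3$ | (6) with $e=v$ |
| $2T[v,\lambda,\dot v]$ | $24\kappa^3$ | (5) with $e=v$ |

Their sum is at most $62\kappa^3$. The claims about $F$ follow because $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. ∎

### A.2 Proof of Theorem 1

**Part I: the follower.** Let $A_t=A(x_t,y^*(x_t))$ and $E_t=\|y_t-y^*(x_t)\|_{A_t}$. We show by induction that

$$
E_t\le48\kappa^2\delta^2\le\sqrt\kappa\,\delta. \tag{7}
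$$

The second inequality holds because $\kappa^{3/2}\delta\le1/50$. Also $E_0=0$.

Assume (7) at time $t$. Put $\bar y=y^*(x_{t+1})$ and $e=y_t-\bar y$, so that $\|e\|\le2\kappa\delta$. Consider the points $(x,y^*(x))$ with $x\in[x_t,x_{t+1}]$, and the points $(x_{t+1},\bar y+\tau e)$ with $\tau\in[0,1]$. All of them lie within $2\kappa\delta$ of $(x_{t+1},\bar y)$. By Lemma 1, their matrices $A$ lie between $A_{t+1}/2$ and $2A_{t+1}$.

The derivative of $y^*$ in a unit direction has $A$-norm at most $\sqrt\kappa$. Hence

$$
\|e\|_{A_{t+1}}\le\sqrt2\,(E_t+\sqrt\kappa\delta)\le3\sqrt\kappa\delta .
$$

Write $B_\tau=A(x_{t+1},\bar y+\tau e)$. The Newton step satisfies

$$
y_{t+1}-\bar y=B_1^{-1}\int_0^1(B_1-B_\tau)e\,d\tau .
$$

By Lemma 1,

$$
\|B_1^{-1/2}(B_1-B_\tau)B_1^{-1/2}\|\le\exp(2\sqrt\kappa\|e\|)-1\le4\sqrt\kappa\|e\|.
$$

Changing norms twice gives $E_{t+1}\le8\sqrt\kappa\|e\|\|e\|_{A_{t+1}}\le48\kappa^2\delta^2$. This proves (7).

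**Part II: the model.** By (7), $\|y_t-y^*(x_t)\|\le48\kappa^{5/2}\delta^2\le\kappa\delta$. The finite difference satisfies

$$
\|H_t-H(z_t)\|\le\tfrac\delta2\|\lambda_t\|^2\|P_t\|^2\le2\kappa^4\delta.
$$

Lemma 2 now gives

$$
\|G_t-\nabla F(x_t)\|\le240\kappa^4\delta^2,\qquad\|H_t-\nabla^2F(x_t)\|\le64\kappa^4\delta .
$$

Since $\nabla^2F$ is $124\kappa^4$-Lipschitz, Taylor's theorem yields

$$
\begin{aligned}
F(x_{t+1})-F(x_t)&\le G_t^\top h_t+\tfrac12h_t^\top H_th_t+300\kappa^4\delta^3,\\
\|\nabla F(x_{t+1})-G_t-H_th_t\|&\le366\kappa^4\delta^2,\\
\|\nabla^2F(x_{t+1})-H_t\|&\le188\kappa^4\delta .
\end{aligned}
$$

**Part III: the leader.** By (4), $G_t^\top h_t+\frac12h_t^\top H_th_t\le-\nu_t\delta^2/2$. Each iteration that does not stop therefore decreases $F$ by at least

$$
200\kappa^4\delta^3=\frac{\epsilon^{3/2}}{625\kappa^2}.
$$

This bounds the number of iterations. At the stopping iteration, (4) gives

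$$
\|\nabla F(x_{t+1})\|\le1366\kappa^4\delta^2\le\epsilon,\qquad
\nabla^2F(x_{t+1})\succeq-1188\kappa^4\delta I\succeq-24\kappa^2\sqrt\epsilon I.\qquad∎
$$

### A.3 Proof of Theorem 2

**Part I: the model.** In stage $k$ we maintain the invariant $\|y_t-y^*(x_t)\|\le\kappa\delta_k$, which holds initially.

Within distance $3\kappa\delta_k$ of $z_t$, both $|f-\hat f|$ and $\|\nabla_yg-\nabla_y\hat g\|$ are at most $\eta_k$. Thus $S_t$ contains $(x,y^*(x))$ whenever $\|x-x_t\|\le\delta_k$. Conversely, strong convexity shows that every $(x,y)\in S_t$ satisfies

$$
\|y-y^*(x)\|\le2\kappa\eta_k,\qquad|\hat f(x,y)-F(x)|\le3\kappa\eta_k. \tag{8}
$$

Our parameters give $6\kappa\eta_k\le2^{-k}\epsilon\delta_k/32$. In particular $2\kappa\eta_k\le\kappa\delta_{k+1}$, so both acceptance and rejection preserve the invariant.

By (8), an accepted step satisfies

$$
F(x_t)-F(x_{t+1})\ge(\theta_k-2^{-k}/32)\,\epsilon\delta_k. \tag{9}
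$$

A rejection implies

$$
F(x_t)-\min_{\|x-x_t\|\le\delta_k}F(x)<(\theta_k+2^{-k}/32)\,\epsilon\delta_k\le\epsilon\delta_k/2. \tag{10}
$$

**Part II: counting calls.** By (9), the number of accepted steps in stage $0$ is at most

$$
\frac{32\Delta}{7\epsilon\delta_0}\le330\,\Delta\kappa^{1+2/p}\epsilon^{-(p+1)/p}.
$$

A stage $k\ge1$ accepts at most one step. Indeed, two accepted steps would stay within $\delta_{k-1}$ of the point rejected in stage $k-1$. They would decrease $F$ by at least $(\theta_k-2^{-k}/32)\epsilon\delta_{k-1}$. This contradicts (10) for stage $k-1$, because

$$
\theta_k-\theta_{k-1}=2^{-k}/4>3\cdot2^{-k}/32.
$$

So each of the $O(\log(2\kappa/\epsilon))$ later stages makes at most two calls.

**Part III: the output.** By Lemma 2, the left side of (10) is at least $\delta_k\|\nabla F(x_t)\|-5\kappa^{5/2}\delta_k^2$. At the final rejection, $\|\nabla F(x_t)\|\le\epsilon/2+5\kappa^{5/2}\delta_k\le\epsilon$. ∎

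### A.4 Proof of Proposition 1

Let $r=c(\epsilon/\kappa^2)^{1/p}$ with $c$ small, and let $\delta=r/(3\kappa)$. The hypothesis gives $\sqrt\kappa\,r\le1$. Query an anchor $(\bar x,\bar y)$ with $\|\bar y-y^*(\bar x)\|\le\kappa\delta$, initially the origin, and form $\hat f$ and $\hat g$ there.

Suppose $\|x-\bar x\|\le\delta$. The ball $\|y-\bar y\|\le2\kappa\delta$ contains $y^*(x)$. On this ball, the Taylor errors of $\nabla f$ and $\nabla^2g$ are at most $r^p\le1/(2\kappa)$, and that of $\nabla_yg$ is at most $r^{p+1}$. So $\hat g(x,\cdot)$ is $1/(2\kappa)$-strongly convex on the ball, and its minimizer there is within $2\kappa r^{p+1}$ of $y^*(x)$. Projected gradient descent finds, in polynomial time, a point $y$ of the ball with

$$
\|y-y^*(x)\|\le3\kappa r^{p+1}\le\kappa\delta.
$$

Let $\hat G$ be the formula for $G(x,y)$ evaluated with $\hat f$ and $\hat g$. Since $\|\hat A^{-1}-A^{-1}\|\le2\kappa^2r^p$, Lemma 2 gives

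$$
\|\hat G-\nabla F(x)\|\le C\kappa^2r^p+15\kappa^{5/2}r^{p+1}\le\epsilon/4 .
$$

If $\|\hat G\|\le3\epsilon/4$, return $x$. Otherwise move $x$ a distance $\delta/M$ along $-\hat G$, where $M=\lceil20\kappa^{5/2}\delta/\epsilon\rceil$. By Lemma 2, this decreases $F$ by at least $\epsilon\delta/(4M)$.

After $M$ steps, take the current $x$ and its computed $y$ as the new anchor. Each change of anchor accounts for a decrease of $\epsilon\delta/4$. There are therefore at most $1+4\Delta/(\epsilon\delta)$ calls. ∎

## B Proof of the lower bound

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-4,4]$.

### B.1 Realizing a function as a best response

**Lemma 3 (layered embedding).** *There is $c_1\in(0,1)$, depending only on $p$, with the following property. Let $\kappa\ge6$ and $0<s_0\le\dots\le s_K$. Let $V_0,\dots,V_K$ be smooth functions on $\mathbb R^d$ with $\|\nabla^qV_k\|\le a_ks_k^{-q}$ for $0\le q\le p+2$. Suppose*

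$$
\sum_k\frac{a_k}{s_k}\le c_1,\qquad\sum_k\frac{a_k}{s_k^{p+1}}\le c_1\kappa. \tag{11}
$$

*For $y=(u,w)\in\mathbb R^d\times\mathbb R$, put $t_k=w-\sum_{j>k}V_j(u)$ and*

$$
g(x,y)=\frac1\kappa\Big(\|u\|^2+w^2+\sum_{k=0}^K\zeta(t_k/s_k)\big(V_k(u)^2-2t_kV_k(u)\big)\Big)-\frac{x^\top u}2. \tag{12}
$$

*Then $g$ satisfies items 2 and 3 of Assumption 1. Its best response is $u^*=\kappa x/4$ and $w^*=\sum_kV_k(u^*)$.*

*Proof.* Let $\Gamma_k$ be the $k$-th summand in (12). With $\tau=t_k/s_k$ and $h=V_k/s_k$,

$$
\Gamma_k=s_k^2\big(\zeta(\tau)h^2-2\tau\zeta(\tau)h\big).
$$

Work in the rescaled variable $y/s_k$. The derivatives of $\tau$ of orders $1,\dots,p+2$ are bounded by $1+\sum_{j>k}a_j/s_j\le2$. Those of $h$ of orders $0,\dots,p+2$ are bounded by $a_k/s_k\le1$. The scalar functions $\zeta(\tau)$ and $\tau\zeta(\tau)$ have compact support. The chain and product rules therefore give, in the original variables,

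$$
\|\nabla^q\Gamma_k\|\le Ca_ks_k^{1-q}\qquad(2\le q\le p+2).
$$

For small $c_1$ we get $\|\sum_k\nabla^2\Gamma_k\|\le1$. Hence $\kappa^{-1}I\preceq\nabla_{yy}g\preceq3\kappa^{-1}I$ and $\|\nabla^2g\|\le3/\kappa+1/2\le1$.

For $3\le q\le p+2$, use $s_k^{1-q}\le s_k^{-1}+s_k^{-p-1}$. By (11), $\|\nabla^qg\|\le2Cc_1\le1$.

At $w=\sum_jV_j(u)$ we have $|t_k|\le\sum_{j\le k}a_j\le c_1s_k$, so all cutoffs equal $1$ nearby. Since $V_k^2-2t_kV_k=t_{k-1}^2-t_k^2$, the sum telescopes there:

$$
g=\frac1\kappa\Big(\|u\|^2+\big(w-\textstyle\sum_jV_j(u)\big)^2\Big)-\dfrac{x^\top u}2 .
$$

Thus $\nabla_yg$ vanishes at the stated point. By strong convexity, that point is the minimizer. ∎

### B.2 A hard function on a binary tree

Take the complete binary tree of height $K$, with leaves at height $0$. Number its $N=2^{K+1}-1$ nodes in postorder: left subtree, right subtree, root. Write $v0$ and $v1$ for the left and right children of $v$. Define the scales

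$$
r_k=2^{\,k/2-\min\{k,K-k\}/8}\qquad(0\le k\le K).
$$

Then $r_0=1$ and $2^{3/8}\le r_{k+1}/r_k\le2^{5/8}$. Summing geometric series gives

$$
\sum_k\frac{r_k^2}{2^k}\le C,\qquad\sum_k\frac{2^k}{r_k}\le C2^{K/2},\qquad\sum_k\frac{2^k}{r_k^{p+1}}\le\sum_k2^{-k/8}\le C. \tag{13}
$$

Fix $b\ge1$ and smooth nondecreasing functions $\chi,\omega,\phi:\mathbb R\to[0,b]$, with compactly supported derivatives, such that

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\omega=0$ on $(-\infty,1/2]$ and $\omega'\ge3$ on $[1,2]$;
- $\phi'\ge3$ on $[-1,2]$.

Let $D_0=b$ and $D_k=2D_{k-1}+2br_k^2$. By (13), $2^k\le D_k\le C2^k$.

For $\xi\in\mathbb R^N$ and a node $v$ of height $k$, put $\bar\xi_v=\xi_v/r_k$. At a leaf, set $W_v=\psi_v=-\phi(\bar\xi_v)$. At height $k\ge1$, set

$$
\begin{aligned}
\psi_v&=-D_{k-1}\chi(\bar\xi_{v0})-r_{k-1}^2\,\omega(\bar\xi_{v0})-r_k^2\,\chi(\bar\xi_{v0})\chi(\bar\xi_{v1})\phi(\bar\xi_v),\\
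W_v&=(1-\chi(\bar\xi_{v0}))W_{v0}+\chi(\bar\xi_{v0})W_{v1}+\psi_v .
\end{aligned} \tag{14}
$$

Let $W$ be the function at the root. Expanding the recursion gives the layers

$$
W=\sum_{k=0}^K\Psi_k,\qquad\Psi_k=\sum_{v\text{ of height }k}\pi_v\psi_v,
$$

where $\pi_v$ is the product of the weights $\chi$ or $1-\chi$ along the path from the root to $v$.

**Lemma 4 (properties of the tree function).**

1. *$-D_K\le W\le0$.*
2. *If $\bar\xi_N\le2$, then $\|\nabla W(\xi)+\xi\|\ge1$.*
3. *On the set where $|\xi_j|<1/2$ for all $j\ge i$, no layer $\Psi_k$ depends on the coordinates $j>i$.*
4. *$\|\nabla^q\Psi_k\|\le C2^kr_k^{-q}$ for $0\le q\le p+2$.*

*Proof.* **Item 1.** Induction in (14) gives $-D_k\le W_v\le0$ at height $k$.

**Item 2.** We first note that each $W_v$ is nonincreasing in every coordinate. By induction, only the derivative of the mixing weights needs checking. Together with the first term of $\psi_v$, it contributes

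$$
r_{k-1}^{-1}\chi'(\bar\xi_{v0})\,(W_{v1}-W_{v0}-D_{k-1})\le0.
$$

We claim that if $\bar\xi_v\le2$, then $\partial_jW_v+\xi_j\le-1$ for some $j$ in the subtree of $v$. If $\bar\xi_v\le-1$, take $j=v$ and use monotonicity. So suppose $-1\le\bar\xi_v\le2$. At a leaf, $j=v$ works because $\phi'\ge3$. At height $k\ge1$ there are four cases.

- If $\bar\xi_{v0}\le1$, then $\partial_jW_v\le\partial_jW_{v0}$ for $j$ in the left subtree. Apply the claim to $v0$.
- If $1<\bar\xi_{v0}<2$, the $\omega$ term gives $\partial_{v0}W_v\le-3r_{k-1}$, while $\xi_{v0}\le2r_{k-1}$. Take $j=v0$.
- If $\bar\xi_{v0}\ge2$ and $\bar\xi_{v1}\le2$, then $\partial_jW_v\le\partial_jW_{v1}$ for $j$ in the right subtree. Apply the claim to $v1$.
- If $\bar\xi_{v0}\ge2$ and $\bar\xi_{v1}>2$, then $\partial_vW_v\le-3r_k$, while $\xi_v\le2r_k$. Take $j=v$.

**Item 3.** On the given set, $\chi(\bar\xi_j)=\omega(\bar\xi_j)=0$ for $j\ge i$. A coordinate $j>i$ can therefore enter only through the factor $\phi(\bar\xi_j)$ in $\pi_j\psi_j$. We show that this factor is multiplied by $\chi(\bar\xi_{j-1})$, which is zero.

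If $j$ is internal, then $j-1$ is its right child, and the multiplier appears in $\psi_j$. If $j$ is a leaf, it is the leftmost leaf of some right subtree $v1$. Then $j-1=v0$, and the multiplier appears in $\pi_j$.

**Item 4.** Fix $k$ and let $|V|_k=\max_{0\le q\le p+2}r_k^q\sup\|\nabla^qV\|$. At height $k$ we have $|\psi_v|_k\le C2^k$.

The layer $\Psi_k$ is obtained from these functions by mixing pairs, with weights $1-\chi$ and $\chi$, at heights $i=k+1,\dots,K$. In the product rule, the terms that do not differentiate $\chi$ form a convex combination. Each other term carries a factor of at most $Cr_k/r_{i-1}$. So the mixing at height $i$ multiplies the largest norm by at most $1+Cr_k/r_{i-1}$. The product of these factors is bounded because the scales grow geometrically. ∎

### B.3 Proof of Theorem 3

**Part I: rotation.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $U_j$, and let $R\ge2^{K/2}$. For $v\in\mathbb R^d$, define

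$$
\tilde\Psi_k(v)=\zeta(\|v\|^2/R^2)\,\Psi_k(U^\top v)-\Psi_k(0),\qquad\tilde W=\sum_k\tilde\Psi_k .
$$

Since $R\ge r_k$, item 4 of Lemma 4 also holds for $\tilde\Psi_k$, with a constant independent of $R$ and $d$. By (13), $\|\nabla\tilde W\|\le C_12^{K/2}$. Fix $R=(C_1+1)2^{K/2}$. Then

$$
\tilde W(0)=0,\qquad\tilde W\ge-D_K,\qquad\|\nabla\tilde W\|\le R-1. \tag{15}
$$

**Part II: the instance.** Let $Q$ be a smooth radial function on $\mathbb R^d$ that equals $\|v\|^2/2$ on the unit ball. Choose its radial slope nondecreasing, and constant beyond radius $2$. Its derivatives of orders $1,\dots,p+1$ are bounded by some $C_2$ independent of $d$. Put $\beta=1/(1+C_2)$.

For a small constant $c_2$, define

$$
s=\Big(\frac{5\epsilon}{c_2\beta\kappa^2}\Big)^{1/p},\qquad a=c_2\kappa s^{p+1}=\frac{5\epsilon s}{\beta\kappa},\qquad\gamma=\frac a{s^2}.
$$

Since $p\ge2$, we have $\gamma\le C\epsilon^{1-1/p}\kappa^{2/p-1}\le C\sqrt\epsilon$.

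Choose the largest $K$ with $aD_K\le\Delta$. If there is none, the number of queries in the theorem is zero for small $c$. Otherwise,

$$
N\ge2^K\ge\frac{\Delta}{Ca}\ge c\,\Delta\kappa^{1+2/p}\epsilon^{-(p+1)/p}. \tag{16}
$$

Apply Lemma 3 to $V_k(u)=a\tilde\Psi_k(u/s)$, with $a_k=Ca2^k$ and $s_k=sr_k$. By (13) and $a2^K\le\Delta$,

$$
\sum_k\frac{a_k}{s_k^{p+1}}\le Cc_2\kappa,\qquad
\sum_k\frac{a_k}{s_k}+\frac{aR}s\le C\frac{a2^{K/2}}s\le C\sqrt{\gamma\Delta}.
$$

Choose $c_2$ small first, and then the constant $c$ of the theorem. This ensures (11), $\gamma\le1$ and $\gamma sR=aR/s\le1$.

Take $g$ from (12), and set

$$
f(x,u,w)=\beta\big(w+\gamma^{-1}Q(\gamma u)\big).
$$

The derivatives of $f$ of orders $1,\dots,p+1$ are bounded by $1$. With $v=\kappa x/(4s)$, Lemma 3 gives

$$
F(x)=\beta\big(a\tilde W(v)+\gamma^{-1}Q(\gamma sv)\big).
$$

By (15), $y^*(0)=0$, $F(0)=0$ and $F\ge-\Delta$. So Assumption 1 holds. Furthermore,

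$$
\nabla F(x)=\frac{5\epsilon}4\Big(\nabla\tilde W(v)+\frac{\nabla Q(\gamma sv)}{\gamma s}\Big).
$$

If $\|v\|\ge R$, the second term in parentheses has norm at least $R$. By (15), the sum has norm at least $1$. If $\|v\|<R$, the sum equals $U\nabla W(U^\top v)+v$. Multiplying it by $U^\top$ and using item 2 of Lemma 4, we conclude that

$$
\|\nabla F(x)\|>\epsilon\quad\text{whenever}\quad\|v\|\ge R\ \text{ or }\ |U_N^\top v|<\tfrac12. \tag{17}
$$

**Part III: information.** Take $d\ge N+144N^2R^2$, draw $U$ uniformly, and fix the algorithm's random seed. The function $f$ does not depend on $U$. The derivatives of $g$ at $(x,u,w)$ depend on $U$ only through the layers $\tilde\Psi_k$ near $u/s$.

Consider a simulated run in which query $t$ is answered after replacing the columns $U_{t+1},\dots,U_N$ by zero in the formula for $g$. Its $t$-th query $(x_t,u_t,w_t)$ depends only on $U_1,\dots,U_{t-1}$.

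Given these columns, each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Let $v$ be either $u_t/s$ or $\kappa x_t/(4s)$. If $\|v\|\le3R$, Chebyshev's inequality gives

$$
\Pr\big(|U_j^\top v|\ge\tfrac12\ \big|\ U_1,\dots,U_{t-1}\big)\le\frac{36R^2}{d-N}.
$$

Take a union bound over both vectors and all $t\le j\le N$. With probability at least $1/2$, every such $v$ of norm at most $3R$ satisfies $|U_j^\top v|<1/2$ for all $j\ge t$.

On this event the simulated answers are the true ones. If $\|u_t/s\|>3R$, the layers are locally constant and independent of $U$. Otherwise, item 3 of Lemma 4 with $i=t$ shows that deleting the later columns does not change any layer near $u_t/s$. By induction, the real and simulated runs agree for $N$ queries. By (17), none of these queries is $\epsilon$-stationary.

Averaging over the seed and $U$ yields a fixed $U$ for which this happens with probability at least $1/2$ over the seed. Together with (16), this proves the theorem. ∎

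## C Related work

Chen et al. (2026) is the closest work on lower bounds. They prove first-order bounds of $\Omega(\kappa^{5/2}\epsilon^{-2})$ and, under second-order smoothness, $\Omega(\kappa^{9/4}\epsilon^{-7/4})$. Their followers are quadratic, so a single gradient and Hessian query reveals the whole best response. Amplifying the leader's variable through a weakly curved follower is known from that line of work. Applied to the instances of Carmon et al. (2020), it gives the second row of Table 1.

Hiding coordinates behind a random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020). The use of coarser approximations at larger distances in Lemma 3 is modeled on Whitney (1934). The new parts of our lower bound are the tree function and its embedding in a strongly convex follower.

The upper bounds also use several known tools. Lemma 1 is the third-derivative inequality of Nesterov (2021), applied to a function that is convex in one block only. Fixed-radius trust-region steps are described by Luenberger and Ye (2021). Removing one derivative of $g$ by differencing is related to the penalty method of Kwon et al. (2023). Reusing a derivative model over several steps, as in Proposition 1, is related to lazy Hessian updates (Doikov et al., 2023).
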